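# Convergent Deterministic Bounding Systems for Compartmental Spreading Processes with Independent Initial States

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs deterministic systems which bound the compartment probabilities of a stochastic spreading process from above and below, with a gap that can be prescribed in advance. The construction covers every compartmental model with pairwise interactions on every weighted directed graph, provided that the nodes start independently, as they do when the initial state is known. Fix the number of compartments, a time horizon, and a bound on the total rate of the transitions acting on each node. A gap of $\varepsilon$ over the horizon is then attained on $n$ nodes with $n\log^4(n+1)\,\mathrm{poly}(1/\varepsilon)$ states, at a cost nearly linear in the size of the graph. In this generality, enumerating local histories costs $n^{O(\log(1/\varepsilon))}$. The bounds remain valid beyond the horizon. If an associated linear system is stable, the gap can be kept below $\varepsilon$ for all time, with a polynomial whose degree depends on the gain of that system. The constants are large, and the results are theoretical.

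## I. Introduction

### A. Motivation, Background, and Contributions

The exact law of a spreading process on a network has exponentially many coordinates, so a designer must work with an approximation. Watkins, Nowzari, Preciado and Pappas [1] proposed to use a *bounding system*: a small deterministic system whose trajectories enclose the true compartment probabilities. Their main theorem builds one for any compartmental process from the Fréchet inequalities.

That theorem does not control the distance between the two bounds, and it offers no parameter with which to reduce it. A controller which relies on such bounds may therefore reject actions that are safe by a wide margin. We ask how large a bounding system must be if its gap is to be at most $\varepsilon$.

*Literature Review:* Fréchet closures were refined and used for predictive control in [2], and first-order bounds for $SIS$ were studied in [3]. Semidefinite closures [4] bring in higher moments, of which there are $n^{\Theta(k)}$ at order $k$. Finite state projection [5] certifies its error, but works in the full configuration space. Mean-field error estimates [6] become small when every individual edge is weak, and cannot be tuned on a given graph.

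To our knowledge, the best general route to a prescribed gap has been to enumerate the local histories of size $O(\log(1/\varepsilon))$. At maximum degree $\Delta$ this costs $\Delta^{O(\log(1/\varepsilon))}$ per node. Enumerations of this type are used for Markov chain samplers in [7] and for constant-time quantum dynamics in [8], [9]. They take polynomial time when either the degree or the accuracy is fixed. Closest to our aim is the work of Yin and Zhang [10], who removed the degree restriction for partition functions of several spin systems by compressing a vertex-deletion recursion. Their results concern equilibrium models on undirected graphs. Here the model is directed and transient, and the order of events in continuous time must also be resolved.

Several of our tools are borrowed. We use the graphical representation of Harris [11]. Complex-valued noise was used to represent master equations in [12], and Lemma 1 is a form of the classical sweeping of point masses onto a level curve of their potential. Small-bias sets [13], [14] are known to integrate functions with small Fourier norm [15], and complex versions appear in [16]. Our random time resolution resembles the debiasing scheme of [17]. The tail estimate in Lemma 3 has the form found for percolation clusters in [18].

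*Statement of Contributions:* For every process of the class in [1] with independent initial states, we construct a sequence of bounding systems, each valid for all time (Theorem 1). With $\kappa$ compartments, the system of order $k$ has $\kappa^{O(k)}n\log^4(n+1)$ states. Its gap at time $t$ is at most $5\exp(-k/(K_0\chi(t)^2))$, where $K_0$ is absolute and $\chi$ is the gain of a linear comparison system. For fixed $\kappa$, rate bound and horizon, this replaces the cost $n^{O(\log(1/\varepsilon))}$ by one which is nearly linear in the graph and polynomial in $1/\varepsilon$. We assume nothing about degrees, symmetry, the signs of correlations, or the total influence that one node exerts on the others.

Our systems are differential equations with resets at prescribed times. Section II-D converts them to autonomous differential equations, and gives a gap that is uniform in time under a stability condition. Section III treats the standard epidemic models.

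### B. Preliminaries

*Graph theory:* The graph has node set $V$, with $n$ nodes and $m$ directed edges. The set of compartments is $\mathcal C$, and $\kappa=|\mathcal C|\ge2$.

*Probability:* Node $i$ is in compartment $x_i(t)$ at time $t$, and $p_i^c(t)=\Pr(x_i(t)=c)$.

*Dynamical systems:* A bounding system is a deterministic system with outputs satisfying $\underline p_i^c(t)\le p_i^c(t)\le\bar p_i^c(t)$ for all $t\ge0$. We report its dimension and the cost of constructing and integrating it. Arithmetic operations and elementary functions have unit cost; Remark 2 treats rounding. In formal statements, the constants in $O(\cdot)$ are absolute.

*Power series:* Put $\rho=e^{-20}\kappa^{-4}$. We use series in a variable $z$ and finitely many *phases* $\theta=(\theta_1,\theta_2,\dots)$:

$$f=\sum_{\ell\ge0}\sum_{\alpha} f_{\ell,\alpha}z^\ell\theta^\alpha,\qquad \|f\|=\sum_{\ell,\alpha}|f_{\ell,\alpha}|\,\rho^\ell e^{|\alpha|_1/\kappa}.$$

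Here $\alpha$ ranges over integer vectors. The series of finite norm form a commutative Banach algebra $\mathfrak A$. Substituting numbers of modulus one for the phases does not increase the norm. For a series $f$ in $z$ alone, $\langle f\rangle_k$ denotes the sum of the coefficients of $z^0,\dots,z^k$. Thus $|\langle f\rangle_k|\le\rho^{-k}\|f\|$.

## II. Compartmental Spreading Process Model

### A. Spreading Process Construction

Node $i$ moves from $c$ to $c'\ne c$ at rate

$$\delta_i^{c\to c'}+\sum_{j\ne i}\beta_{ij}^{x_j(t);\,c\to c'},$$

where all parameters are non-negative. Setting $\beta$ to zero outside the affector sets gives the model of [1]. Define

$$b_{ij}=\max_{c,\tilde c}\sum_{c'\ne c}\beta_{ij}^{\tilde c;\,c\to c'},\qquad \gamma_i^{c'}=\min_{c\ne c'}\delta_i^{c\to c'},\qquad \mu_i=\sum_{c'}\gamma_i^{c'},$$

with $b_{ii}=0$. Let $\Lambda>0$ satisfy $\sum_{c}\sum_{c'\ne c}\delta_i^{c\to c'}+\sum_jb_{ij}\le\Lambda$ for every $i$. The comparison matrix and its *gain* are

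$$A=(b_{ij})-\operatorname{diag}(\mu_i),\qquad \chi(t)=1+\Lambda\max_i\int_0^t(e^{sA}\mathbf 1)_i\,ds. \tag{1}$$

The off-diagonal entries of $A$ are non-negative, and its row sums are at most $\Lambda$. Hence $\chi$ is nondecreasing and $\chi(t)\le e^{\Lambda t}$. In constructions and proofs we rescale time so that $\Lambda=1$.

Give each node a Poisson clock of rate one. Each *ring* of the clock at $i$ carries an independent *mark* of one of three types.

- With probability $\gamma_i^{c'}$ it is a *reset*, which sends $i$ to $c'$ whatever its state.
- With probability $b_{ij}$ it is a *contact with $j$*. If $j$ is in $\tilde c$, then $i$ moves from $c$ to $c'\ne c$ with probability $P_{ij}(c,\tilde c;c')=\beta_{ij}^{\tilde c;\,c\to c'}/b_{ij}$.
- With probability $a_i=1-\mu_i-\sum_jb_{ij}$ it is *internal*. Then $i$ moves from $c$ to $c'\ne c$ with probability $P_i(c;c')=(\delta_i^{c\to c'}-\gamma_i^{c'})/a_i$.

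The remaining mass of each kernel, which is non-negative by the choice of $\Lambda$, is placed on $c'=c$. Types of probability zero are omitted. The mark includes the randomness used by the kernel, so the new state is a function of the mark and the states read.

This construction has the required rates. Averaging over the mark gives the polynomial

$$F_i^{c'}(y,o)=\gamma_i^{c'}+a_i\sum_cP_i(c;c')y^c+\sum_jb_{ij}\sum_{c,\tilde c}P_{ij}(c,\tilde c;c')\,y^co_j^{\tilde c}. \tag{2}$$

### B. Approximation Methods

The mean-field approximation is $\dot\phi_i=F_i(\phi_i,\phi)-\phi_i$. It averages over all neighbors cheaply. It errs when the same node is read twice, since an indicator equals its own square and a probability does not. We correct this with smooth functions that have the moments of indicators. Label the $\kappa$-th roots of unity as $\zeta_c$, $c\in\mathcal C$.

**Lemma 1 (Analytic Indicators).** *Let $q=(q^c)\in\mathfrak A^{\mathcal C}$ satisfy $\sum_c\|q^c\|\le\kappa^{-2}$, and let $\theta$ be a single phase. The equation*

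$$v=-\sum_cq^c\log\big(1-\zeta_c\,e^{-v-3/\kappa}\theta^{-1}\big) \tag{3}$$

*has a unique solution with $\|v\|\le1/\kappa$. Put*

$$w=\theta e^{v+3/\kappa},\qquad \Phi^c(q,\theta)=\frac1\kappa\sum_{l=1}^{\kappa}(w/\zeta_c)^l.$$

*Then $\|\Phi^c\|\le e^5$, and $\Phi^c$ is $2e^5\kappa^2$-Lipschitz for the norm $\sum_c\|q^c\|$. If the $q^c$ are complex numbers and $\theta$ is uniform on the unit circle, then for every $l\ge1$,*

$$\mathbb E\big[\Phi^{c_1}\cdots\Phi^{c_l}\big]=\begin{cases}q^{c_1}&\text{if }c_1=\dots=c_l,\\0&\text{otherwise.}\end{cases} \tag{4}$$

**Proof:** On the ball $\|v\|\le1/\kappa$ we have $\|e^{-v-3/\kappa}\theta^{-1}\|\le e^{-1/\kappa}$. By its power series, each logarithm in (3) has norm and Lipschitz constant at most $\sum_{l\ge1}e^{-l/\kappa}\le\kappa$. The right side of (3) therefore maps the ball into itself, with Lipschitz constant $1/\kappa\le1/2$. Its fixed point is unique and $2\kappa$-Lipschitz in $q$. For $l\le\kappa$, the power $w^l$ has norm at most $e^5$ and is $\kappa e^5$-Lipschitz in $v$. This gives both estimates on $\Phi^c$.

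Now let $q$ be numerical. As $\theta$ traverses the circle, $w$ traces a smooth closed curve. Scaling $v$ down to zero deforms it to a circle without meeting the closed unit disc, so it winds once around $0$ and around each $\zeta_c$. Equation (3) says that $e^{3/\kappa}\theta=w\exp(\sum_cq^c\log(1-\zeta_c/w))$. Hence

$$\frac{d\theta}{\theta}=\Big(\frac{1-\sum_cq^c}{w}+\sum_c\frac{q^c}{w-\zeta_c}\Big)dw.$$

By the residue theorem, $\mathbb Ef(w)=(1-\sum_cq^c)f(0)+\sum_cq^cf(\zeta_c)$ for every polynomial $f$. The polynomial defining $\Phi^c$ equals one at $\zeta_c$, and vanishes at $0$ and at the other roots of unity. This proves (4). ∎

Specifying the exact times of the rings would take too many bits. We instead specify an interval for each ring and average over it.

A *block* $(i,r)$ is node $i$ during $[r,r+1)$, for an integer $r\ge0$. A *schedule* for the block is an ordered list $\sigma=(I_1,\dots,I_M)$, $M\ge0$, of half-open dyadic subintervals, of lengths $2^{-d_1},\dots,2^{-d_M}$. It is *valid* if the intervals are pairwise disjoint. Encode it in a four-letter alphabet by writing the $d_l$ binary digits that locate each $I_l$, with a comma after each interval and a stop at the end. This code is prefix-free and has length

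$$|\sigma|=1+M+\textstyle\sum_ld_l.$$

Fix an order $k\ge1$. The *seed* of a block consists of $k+1$ phases and $2k$ bits, the bits being read as $k$ letters. If these letters begin with the code of a valid schedule $\sigma$, we call its intervals the *windows* of the block, and give the block the weight

$$W(\sigma)=\frac{(4z)^{|\sigma|}(1-z)^M\,2^{-\sum_ld_l}}{e\,M!}. \tag{5}$$

Otherwise the block has no windows and weight zero. Note that $\|W(\sigma)\|\le(4\rho)^{|\sigma|}$.

A choice of seeds defines a *replica*. In it, node $i$ holds vectors $y_i,q_i$ indexed by $\mathcal C$ and a scalar *gate* $g_i$. Its output $o_i(t)$ is $0$ during its windows and $y_i(t)$ at all other times. Fix a compartment $c_0$, with unit vector $\mathbf e_{c_0}$. Starting from $y_i=p_i(0)$, the replica obeys three rules.

1. At the beginning of a block of weight $W$, set $g_i\leftarrow\Phi^{c_0}(W\mathbf e_{c_0},\theta)$ and then $y_i\leftarrow\Phi(zg_iy_i,\theta')$.
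2. During a window $I$, integrate $\dot q_i=z\,g_i\,F_i(y_i,o(t))/|I|$, starting from $q_i=0$.
3. At the right endpoint of the window, set $y_i\leftarrow\Phi(q_i,\theta'')$.

Each application of $\Phi$ uses a different phase of the block. At integer times, rule 3 precedes rule 1.

Lemma 1 applies at every step. Indeed, $\|W\|\le4\rho$. If all earlier values of $\Phi$ have components of norm at most $e^5$, then by (2) each other argument of $\Phi$ has total norm at most $\rho e^5(\kappa e^5)^2\le\kappa^{-2}$.

We store all states modulo $z^{k+1}$. Every argument of $\Phi$ is divisible by $z$, so $k$ iterations of (3) from $v=0$ compute $\Phi$ exactly to this order.

### C. Bounding Approximations

We first describe the part of the true history which determines $x_i(t)$. The *updates* of a node are its rings and the integer times $0,1,2,\dots$. The update at time $0$ draws the initial state, and those at later integers leave the state unchanged.

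To *probe* node $j$ at time $s$ is to examine its last update in $[0,s]$. The *exploration* begins by probing $i$ at time $t$. Whenever it examines an update, it also examines the preceding update of that node, unless the update is a reset or occurs at time $0$. If the update is a contact with $j$ at time $s$, it also probes $j$ at time $s$. The examined updates determine $x_i(t)$.

Let $N$ be the number of distinct examined updates. A block is *touched* if it contains one of them. Let $M_B$ count all the rings of block $B$. For a ring $u$ in a touched block, let $D_u$ be the least $d\ge0$ such that the dyadic interval of length $2^{-d}$ containing $u$ contains no other ring and no probe of that node. The *cost* of the exploration is

$$\Gamma=N+\sum_{B\text{ touched}}\Big(1+M_B+\sum_{\text{rings }u\in B}D_u\Big).$$

It is finite almost surely. Call a block $(j,r)$ *recent* if $\lfloor t\rfloor-k\le r\le\lfloor t\rfloor$.

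**Lemma 2 (Exact Representation).** *Assume independent initial states, and fix $i,c,t$. Let $G$ be the average of $o_i^c(t)$ over independent uniform phases. Modulo $z^{k+1}$:*

*(a) $G=\sum_\tau G_\tau(z)\mathbb 1_\tau$, where $\sum_\tau\|G_\tau\|\le1$ and each $\mathbb 1_\tau$ is the indicator that at most $2k$ given bits of recent blocks take given values;*

*(b) the average of $G$ over independent uniform bits is $\mathbb E[\mathbb 1_{\{x_i(t)=c\}}z^\Gamma]$.*

**Proof:** *Step 1: averaging the phases.* Fix the bits and a number $z$ with $|z|\le\rho$. Form a random history by placing one ring uniformly in each window and drawing the marks and initial states, all independently.

Order the applications of $\Phi$ as the replica performs them, and write the one labelled $u$ as $Y_u=\Phi(q_u,\theta_u)$. Each $u$ is either a gate or an update of this history. A gate has no parents, has state $c_0$, and carries the factor $\omega_u=W$ of its block. An update carries the factor $\omega_u=z$, and its parents are:

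- the gate of its block;
- the preceding update of its node, unless it is a reset or occurs at time $0$;
- for a contact with $j$ at time $s$, the update which produced $y_j(s)$.

Call such a contact *obstructed* if $s$ lies in a window of $j$. Parents precede their children in our order. By (2) and the three rules,

$$q_u^{c'}=\omega_u\,\mathbb E_u\Big[\mathbb 1_{\{u\text{ unobstructed}\}}\sum\ \prod_{u'\text{ parent of }u}Y_{u'}^{c(u')}\Big]. \tag{6}$$

Here $\mathbb E_u$ averages only the data attached to $u$, namely its time and mark, or its initial state. The sum is over the assignments of states $c(u')$ to the parents for which $u$ produces $c'$, gates being assigned $c_0$.

We claim that for every finite list of pairs $(u_l,c_l)$, with repetitions allowed,

$$\mathbb E_\theta\prod_lY_{u_l}^{c_l}=\mathbb E\Big[\mathbb 1_{\{\text{no }u\in U\text{ is obstructed, and each }u_l\text{ produces }c_l\}}\prod_{u\in U}\omega_u\Big], \tag{7}$$

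where $U$ is the set consisting of the $u_l$ and their ancestors.

Both sides equal one for the empty list. Otherwise we induct on the latest $u$ in the list. Its phase occurs neither in $q_u$ nor in the factors belonging to other members. If two different states are requested of $u$, both sides vanish, the left by (4). If only $c'$ is requested, (4) replaces all factors belonging to $u$ by a single $q_u^{c'}$. Substitute (6) and apply the induction hypothesis to each resulting product. The data of $u$ are independent of those of earlier applications, so summing over the assignments and taking $\mathbb E_u$ gives (7).

Call the exploration *clear* if no probe, including the first, falls in a window of the probed node. For a probe outside the windows of $j$, the last update of $j$ is the one which produced $y_j(s)$. So the exploration and the parent relation agree until a probe falls in a window. Since $o_i(t)=0$ inside a window, (7) yields

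$$G=\mathbb E\Big[\mathbb 1_{\{\text{clear},\ x_i(t)=c\}}\,z^N\prod_{B\text{ touched}}W_B\Big]. \tag{8}$$

*Step 2: dependence on the bits.* Let $\tau$ range over the assignments of valid schedules $\tau_B$ to finite sets $\mathcal B(\tau)$ of blocks, and put $|\tau|=\sum_B|\tau_B|$. With these schedules in place, define

$$\pi_\tau(z)=\mathbb E\big[\mathbb 1_{\{\text{the touched set is }\mathcal B(\tau),\text{ clear},\ x_i(t)=c\}}z^N\big].$$

The exploration reads only touched blocks, so $\pi_\tau$ does not depend on the other schedules. Let $G_\tau=\pi_\tau\prod_BW(\tau_B)$, and let $\mathbb 1_\tau$ indicate that the bits encode $\tau$ on $\mathcal B(\tau)$. Then (8) reads $G=\sum_\tau G_\tau\mathbb 1_\tau$.

If schedules were read from infinite uniform words, the numbers $4^{-|\tau|}\pi_\tau(1)$ would be probabilities of disjoint events. As $4\rho\le1/4$, this gives

$$\sum_\tau\|G_\tau\|\le\sum_\tau(4\rho)^{|\tau|}\pi_\tau(1)\le1.$$

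Since $z^{|\tau|}$ divides $G_\tau$, only terms with $|\tau|\le k$ survive modulo $z^{k+1}$. Such a term prescribes $2|\tau|$ bits in at most $k$ blocks. If $\pi_\tau\ne0$ these blocks are recent, because the exploration moves back one block at a time. This proves (a). It also shows that the average of $G$ equals $\sum_\tau4^{-|\tau|}G_\tau$ modulo $z^{k+1}$.

*Step 3: identifying the sum.* Take $z\in(0,\rho]$. In the true process, give each ring $u$ an independent depth $d_u$ with $\Pr(d_u=d)=(1-z)z^d$. Let its window be the dyadic interval of length $2^{-d_u}$ which contains it. List the rings of each block in random order.

By (5), a given schedule $\sigma$ with $M$ windows then has probability $4^{-|\sigma|}W(\sigma)z^{-1-M}$. Given the schedules, the rings are independent and uniform in their windows. Therefore

$$\sum_\tau4^{-|\tau|}G_\tau=\mathbb E\Big[\mathbb 1_{\{x_i(t)=c\}}\,\mathbb 1_{\mathcal E}\;z^{N+\sum_{B\text{ touched}}(1+M_B)}\Big],$$

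where $\mathcal E$ is the event that the exploration is clear and all touched blocks have valid schedules.

Dyadic intervals are nested or disjoint. Hence $\mathcal E$ holds exactly when $d_u\ge D_u$ for every ring of every touched block. Given the history, this has probability $z^{\sum_uD_u}$, so the right side is $\mathbb E[\mathbb 1_{\{x_i(t)=c\}}z^\Gamma]$. Two convergent power series which agree on an interval have the same coefficients, and (b) follows. ∎

**Lemma 3 (Tail of the Cost).** *There is an absolute constant $K_0\ge1$ such that $\Pr(\Gamma>x)\le3\exp(-x/(K_0\chi(t)^2))$ for all $x\ge0$.*

**Proof:** *Step 1: the number of updates.* Let $S_s$ be the set of nodes whose state at time $s$ the exploration requires. As $s$ decreases from $t$, this is a Markov process started at $\{i\}$. Each member rings at rate one. A reset removes that member, and a contact adds the contacted node if it is absent.

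Let $Z$ count the rings met so far, and let $L$ be the time integral of $|S_s|$ so far. On reaching $s=0$, the nodes have spent at most $Z+1$ intervals in $S$, of total length $L$. These contain at most $L+Z+1$ integer times, so $N\le L+2Z+1$.

Write $\chi=\chi(t)$, $\nu=1/(12\chi^2)$ and $\psi(s)=\int_0^se^{s'A}\mathbf 1\,ds'$. Then $\psi'=A\psi+\mathbf 1$, and $0\le\psi_j\le\chi-1$ on $[0,t]$. Consider

$$\exp\Big(\nu(L+2Z)+6\nu\sum_{j\in S_s}\psi_j(s)\Big).$$

In reversed time, each $j\in S_s$ contributes to its relative drift at most

$$\nu-6\nu\psi_j'+\mu_j(e^{2\nu-6\nu\psi_j}-1)+a_j(e^{2\nu}-1)+\sum_{j'}b_{jj'}(e^{2\nu+6\nu\psi_{j'}}-1).$$

Every exponent here has modulus at most $6\nu\chi\le1/2$. By $e^a-1\le a+a^2$ for $|a|\le1$, the contribution is at most

$$3\nu-6\nu\psi_j'+6\nu(A\psi)_j+36\nu^2\chi^2=0.$$

We thus have a non-negative supermartingale, and $\mathbb Ee^{\nu N}\le e^{\nu+6\nu(\chi-1)}\le2$. Consequently

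$$\Pr(N>y)\le2e^{-y/(12\chi^2)}. \tag{9}$$

*Step 2: the depths in a fixed set of blocks.* Condition on the ring counts and marks. The ring times remain independent and uniform in their blocks. Draw an arc from $(j,r)$ to $(j,r-1)$ when $r\ge1$, and an arc from $(j,r)$ to $(j',r)$ for each of its contacts with $j'$. Call a set $\mathcal B$ of blocks *rooted* if it contains $(i,\lfloor t\rfloor)$ and all its members can be reached from that block within $\mathcal B$. The touched set is rooted, and being rooted does not depend on the ring times.

Fix a rooted set $\mathcal B$. Let $R_B$ count the contacts in $\mathcal B$ whose arcs point to $B$, so that $\sum_{B\in\mathcal B}R_B\le\sum_{B\in\mathcal B}M_B$. The *rivals* of a ring $u\in B$ are these contacts, the other rings of $B$, and the fixed time $t$ if $B=(i,\lfloor t\rfloor)$. Let $\Delta_u$ be the distance in time from $u$ to its nearest rival, or $1$ if it has none. When $\mathcal B$ is the touched set, $D_u\le1+\log_2(1/\Delta_u)$, and so

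$$2^{(\Gamma-N)/8}\le X_{\mathcal B}:=\prod_{B\in\mathcal B}\Big(2^{(1+2M_B)/8}\prod_{u\in B}\Delta_u^{-1/8}\Big).$$

Write $t_u$ for the time of $u$. Bound $\Delta_u^{-1/4}$ by $1+\sum_{u'}|t_u-t_{u'}|^{-1/4}$, the sum being over rivals, and expand the product over $u$. The number of terms is at most

$$\prod_B(M_B+R_B+1)^{M_B}\le\prod_BM_B!\,e^{M_B+R_B+1}\le\prod_BM_B!\,e^{2M_B+1}.$$

In each term, every ring selects at most one rival. Number the rings in a fixed way, and give the time $t$ the lowest number. Split the factors of the term into two groups, according to whether the selected rival has a lower or a higher number than the selecting ring. Apply the Cauchy–Schwarz inequality to the two groups.

In the first group, integrate the selecting rings in decreasing order of their numbers, and in the second in increasing order. Each variable then occurs in only one factor when it is integrated. Since $\int_0^1|s-s'|^{-1/2}ds\le4$ for all $s'$, the term has expectation at most $\prod_B2^{M_B}$. Thus

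$$\mathbb E\prod_u\Delta_u^{-1/4}\le\prod_Be\,(2e^2)^{M_B}M_B!.$$

Jensen's inequality for the square root now gives

$$\mathbb E[X_{\mathcal B}\mid\text{counts, marks}]\le\prod_{B\in\mathcal B}\varphi(M_B),\qquad\varphi(M)=5^{M+1}\sqrt{M!}.$$

*Step 3: summing over rooted sets.* A rooted set is specified by a breadth-first search in which each visited block $B$ selects some of its at most $M_B+1$ arcs, leading to new blocks. The next block to be visited is determined by the earlier data and selections. It has not been visited before, so its count and marks are independent of them. Summing over the selections one block at a time gives

$$\mathbb E\sum_{\mathcal B\text{ rooted},\,|\mathcal B|=l}\ \prod_{B\in\mathcal B}\varphi(M_B)\le K^l,\qquad K=\sum_{M\ge0}\frac{2^{M+1}\varphi(M)}{e\,M!}<\infty.$$

At most $N$ blocks are touched, so $\mathbb E[2^{(\Gamma-N)/8}\mathbb 1_{\{N\le y\}}]\le(2K)^y$. Together with (9), this yields

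$$\Pr(\Gamma>x)\le2e^{-y/(12\chi^2)}+(2K)^y2^{-(x-y)/8}.$$

Take $y=x/K_1$, with the absolute constant $K_1$ so large that the last term is at most $e^{-y}$. The lemma follows with $K_0=12K_1$. ∎

It remains to replace the random seeds by short explicit lists. Put $\eta=\rho^{2k}$ and $J=2n(k+1)^2$. Appendix A constructs two lists, each of length $\kappa^{O(k)}\log^2(n+1)$:

- **(L1)** a list of strings of $J$ bits, in which any prescription of at most $2k$ bits holds with frequency within $\eta$ of its uniform probability;
- **(L2)** a list of vectors of $J$ numbers of modulus one, over which the average of $\theta^\alpha$ has modulus at most $\eta e^{|\alpha|_1/\kappa}$ for every $\alpha\ne0$.

Assign disjoint sets of coordinates to the $n(k+1)$ pairs $(i,\,r\bmod(k+1))$, and let block $(i,r)$ read its seed from the corresponding set. The *system of order $k$* consists of one replica for each pair of entries of the two lists. Writing $\operatorname{avg}$ for the average over these replicas, its outputs are

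$$\hat p_i^c=\operatorname{Re}\,\operatorname{avg}\,\langle o_i^c\rangle_k,\qquad \underline p_i^c=\max\{0,\hat p_i^c-\kappa^{-4k}\},\qquad \bar p_i^c=1-\sum_{c'\ne c}\underline p_i^{c'}. \tag{10}$$

The last formula is the complement bound of [1, Corollary 1].

**Theorem 1.** *Consider any compartmental spreading process with independent initial states, and any $k\ge1$. For all $i$, $c$ and $t\ge0$, the outputs (10) satisfy*

$$0\le\underline p_i^c(t)\le p_i^c(t)\le\bar p_i^c(t)\le1,\qquad \bar p_i^c(t)-\underline p_i^c(t)\le5\exp\Big(-\frac{k}{K_0\,\chi(t)^2}\Big). \tag{11}$$

*The system has $\kappa^{O(k)}n\log^4(n+1)$ real states. It can be constructed and integrated over $[0,T]$ deterministically in $\kappa^{O(k)}(n+m)(1+\Lambda T)\log^4(n+1)$ operations.*

**Proof:** Information passes from one unit interval to the next only through the product $zg_iy_i$ in rule 1, which contains a factor $z$. Modulo $z^{k+1}$, therefore, $o_i^c(t)$ depends only on the seeds of recent blocks. These seeds occupy distinct coordinates of the lists.

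Work modulo $z^{k+1}$. For fixed bits, $o_i^c(t)$ is an element of $\mathfrak A$ of norm at most $e^5$. By (L2), its average over the listed phases is within $e^5\eta$ of $G$ in norm. By (L1) and Lemma 2(a), the average of $G$ over the listed bits is within $\eta$ of its uniform average. Applying $\langle\cdot\rangle_k$ and Lemma 2(b), we obtain

$$\big|\hat p_i^c(t)-\Pr(x_i(t)=c,\ \Gamma\le k)\big|\le(e^5+1)\eta\rho^{-k}\le\tfrac12\kappa^{-4k}. \tag{12}$$

Hence $0\le\underline p_i^c\le p_i^c$. Taking complements gives $p_i^c\le\bar p_i^c\le1$. Summing (12) over the compartments gives

$$\bar p_i^c-\underline p_i^c=1-\sum_{c'}\underline p_i^{c'}\le\Pr(\Gamma>k)+2\kappa^{1-4k}.$$

Lemma 3 completes the proof of (11).

There are $\kappa^{O(k)}\log^4(n+1)$ replicas, each with $O(n\kappa k)$ real states. Within a replica, each $o_j$ is piecewise constant with $O(k)$ pieces per block, so the integrals in rule 2 are finite sums. One unit of time therefore costs $(n+m)\,\mathrm{poly}(k,\kappa)$ operations per replica. The outputs change only at multiples of $2^{-k}$, and tabulating them adds a factor $2^k$. The cost of the lists is given in Appendix A. ∎

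**Remark 1 (Role of the Initial Law).** The Fréchet bounds of [1] need only the initial marginals. Some further information is necessary for a small gap. Let two nodes infect each other at rate one, without recovery, and let each start infected with probability $1/2$. If their initial states are equal, the infection probability stays at $1/2$. If they are independent, it is $3/4-e^{-t}/4$. Bounds valid for both laws have gap at least $(1-e^{-t})/4$. Intersecting (10) with any other valid bounds preserves (11), so their accuracy need not be given up.

**Remark 2 (Rounding Errors).** Suppose that the stored components of the $y_j$ and $g_j$ have errors of norm at most $\epsilon\le1$. By (2), the next argument of $\Phi$ changes by at most $3\rho\kappa^2(2e^5)^2\epsilon$ and stays in the domain of Lemma 1. Its image changes by at most $24e^{-5}\epsilon<\epsilon/2$. Rounding errors therefore do not accumulate over time. With $O(k\log\kappa+\log n)$ bits of precision, they fit within the unused half of the margin in (12).

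The same replicas also bound second moments, an extension proposed in [1].

**Corollary 1 (Joint Probabilities).** *Under the hypothesis of Theorem 1, the system of order $k$ gives upper and lower bounds on every $\Pr(x_i(t)=c,\,x_j(t)=c')$, with gap at most $8\exp(-k/(2K_0\chi(t)^2))$.*

**Proof:** Use $o_i^co_j^{c'}$ in (10), and take complements over pairs of compartments. Since (7) covers products, Lemma 2 holds for the exploration started from two probes. Its cost is at most the sum of the two separate costs, because each $D_u$ is the largest of its values in the explorations that touch its block. By Lemma 3, it exceeds $k$ with probability at most $6\exp(-k/(2K_0\chi(t)^2))$. Estimate (12) holds with $e^{10}$ in place of $e^5$, and the margins contribute at most $2\kappa^{2-4k}$. ∎

### D. Leveraging Stability

The rates affect the guarantee (11) only through the gain (1). This tells us how to choose the order.

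**Corollary 2 (Prescribed Gap).** *Assume independent initial states, and let $\varepsilon\in(0,1)$. There is a bounding system with gap at most $\varepsilon$ on $[0,T]$ and with*

$$n\log^4(n+1)\,(5/\varepsilon)^{O(\chi(T)^2\log\kappa)}$$

*states, where $\chi(T)\le e^{\Lambda T}$. Its cost obeys the same bound with the leading factor $n$ replaced by $(n+m)(1+\Lambda T)$. If $A$ is Hurwitz, we may replace $\chi(T)$ by $1+\Lambda\|A^{-1}\|_\infty$, and the gap is then at most $\varepsilon$ for all $t\ge0$.*

**Proof:** Take $k=\lceil K_0\chi(T)^2\log(5/\varepsilon)\rceil$ in Theorem 1. If $A$ is Hurwitz, then $\int_0^\infty e^{sA}ds=-A^{-1}$ has non-negative entries. Hence $\sup_t\chi(t)=1+\Lambda\|A^{-1}\|_\infty$. ∎

The systems of [1] are autonomous differential equations whose two bounds coincide at the initial time. We can obtain that form by using Theorem 1 to compute the initial conditions.

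**Corollary 3 (Autonomous Bounding Systems).** *Assume independent initial states, and let $T<\infty$ and $\varepsilon\in(0,1)$. There is an autonomous affine differential equation with $O(\kappa n(1+\Lambda T)^2/\varepsilon)$ states, some of which bound the $p_i^c(t)$ from above and below for all $t\ge0$. The gap is zero at $t=0$ and at most $\varepsilon$ on $[0,T]$. The initial conditions are given by Corollary 2 with gap $\varepsilon/2$ and horizon $T+1/\Lambda$.*

**Proof:** Write $p=p_i^c$. By (2), $\dot p+p$ is the expectation of a convex combination of $[0,1]$-valued functions of at most two nodes. Each node rings at rate one, so $|\ddot p|\le3$.

Put $H=\lceil10(T+1)/\varepsilon\rceil$ and $R=\lfloor H(T+1)\rfloor$. Let $l_0=p(0)$, let $l_r=\underline p(r/H)$ for $1\le r\le R$, and let $l_r=0$ for $r>R$. Solve

$$\dot w_r=H(w_{r+1}-w_r)-2/H\quad(0\le r\le R),\qquad\dot w_{R+1}=-2/H,\qquad w_r(0)=l_r.$$

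Then $w_0(t)=\mathbb E\,l_X-2t/H$, where $X$ is Poisson with mean $Ht$. Taylor's theorem gives $|\mathbb E\,p(X/H)-p(t)|\le2t/H$, so $w_0\le p$.

For the upper bound, use $\bar p$, the value $1$ beyond $R$, and the drift $+2/H$. By Chebyshev's inequality, the gap on $[0,T]$ is at most

$$\varepsilon/2+\Pr(X>R)+4T/H\le\varepsilon/2+5T/H\le\varepsilon.\qquad∎$$

**Remark 3 (Dependence on the Horizon).** Without stability, Corollary 2 is doubly exponential in $\Lambda T$. Suppose that gap $1/10$ could always be attained, for four compartments and independent initial states, in deterministic time $\mathrm{poly}(n)\exp(e^{o(\Lambda T)})$. By Appendix B, the acceptance probability of a circuit of size $n$ and depth $O(\log n)$ could then be estimated within $1/5$ in deterministic time $\exp(n^{o(1)})$. We know of no such algorithm. This is an obstacle to improvement, and we do not claim an unconditional lower bound.

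## III. Example Applications

We now evaluate the gain for the epidemic models considered in [1]. Initial states are independent throughout.

### A. $SIR$

Here $b_{ij}=\beta_{ij}$ and $\mu_i=0$. If $b=\max_i\sum_j\beta_{ij}>0$, then $\chi(T)\le1+\Lambda(e^{bT}-1)/b$. For fixed $\Lambda T$, Corollary 2 gives nearly linear size on sparse graphs, dense graphs, and graphs which mix strong and weak edges.

### B. $SIS$

Recovery is a reset, so $A=(\beta_{ij})-\operatorname{diag}(\delta_i)$. This is the linearization of the mean-field model at the disease-free state. The gap can thus be made uniformly small in time whenever that linearization is Hurwitz. If $\sum_j\beta_{ij}\le\delta_i-g$ for all $i$ and some $g>0$, then $\chi\le1+\Lambda/g$, whatever the size of the graph. Spontaneous infection is a further reset, so the conclusion extends to that model, in which the infection persists.

### C. $SI_1SI_2S$

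With infection rates $\beta^1,\beta^2$ and recovery rates $\delta^1,\delta^2$, we have $b_{ij}=\max\{\beta^1_{ij},\beta^2_{ij}\}$ and $\mu_i=\min\{\delta_i^1,\delta_i^2\}$. The simulations in [1] show mean-field errors of both signs for this model. The refinement proposed there requires knowing the signs of correlations. Corollary 2 attains any prescribed gap on a finite horizon without that knowledge.

### D. $SEIV$

Here $b_{ij}$ is the larger of the exposure rates due to an exposed and an infected neighbor, and $\mu_i=0$. The controller of [2] observes the state and constrains the expected number of exposed or infected nodes one sampling period $\Delta t$ later. An observed state has a product law, so Corollary 2 applies. With gap $\varepsilon/(2n)$, it encloses this expectation in an interval of length $\varepsilon$. For fixed $\Lambda\Delta t$, every action that meets the constraint with margin $\varepsilon$ can therefore be certified deterministically in time polynomial in $n/\varepsilon$.

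## IV. Summary and Future Work

For independent initial states, bounding systems can be made arbitrarily tight at a size nearly linear in the number of nodes. The size is polynomial in the inverse gap when the number of compartments and the gain are bounded. The gain is bounded on every fixed horizon under a rate bound, and for all time when the comparison matrix is Hurwitz.

Our constants are far too large for direct numerical use, and Monte Carlo simulation is much cheaper when a probabilistic guarantee suffices. However, the validity of (10) does not use Lemma 3, so the gap actually achieved can be read from the outputs. Shorter seed lists may make this certificate useful in practice. We also leave open whether the exponent of $1/\varepsilon$ can be made independent of the gain.

## Appendix

### A. Construction of the Seed Lists

We use a variant of the constructions in [13], [14]. Put $h=\lceil\kappa\log(1/\eta)\rceil\ge2k$ and $d=\lceil\log_2J\rceil$. Let $\mathbb F$ be a finite field of characteristic $p$ with $|\mathbb F|\ge h^2d/\eta$. For $0\le a<J$, let $f_a(Y)$ be the polynomial whose coefficients are the $d$ binary digits of $a$. Define

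$$Q_a(Y)=\sum_{l=0}^{h-1}Y^{lhd}f_a(Y)^l,\qquad\xi_a(x,y)=\operatorname{Tr}_{\mathbb F/\mathbb F_p}\big(xQ_a(y)\big)\quad(x,y\in\mathbb F).$$

Let $\alpha\in\mathbb F_p^J$ be nonzero, with at most $h$ nonzero entries, and put $Q=\sum_a\alpha_aQ_a$. Different values of $l$ occupy disjoint ranges of degrees. So $Q=0$ would force $\sum_a\alpha_af_a^l=0$ for all $l<h$. The $f_a$ are distinct, and the Vandermonde determinant over $\mathbb F(Y)$ rules this out.

Thus $Q$ has fewer than $h^2d$ roots. At every other $y$, the value $\alpha\cdot\xi=\operatorname{Tr}(xQ(y))$ is uniform on $\mathbb F_p$ as $x$ varies. Hence

$$\Big|\,|\mathbb F|^{-2}\sum_{x,y}\exp\big(2\pi\sqrt{-1}\,\alpha\cdot\xi/p\big)\Big|\le\eta. \tag{13}$$

For (L1), take $p=2$. The indicator of a prescription of at most $h$ bits is an average of signed characters of those bits, so (13) applies.

For (L2), take $\mathbb F=\mathbb F_p$ and $\theta_a=\exp(2\pi\sqrt{-1}\,\xi_a/p)$. Since $p>h$, inequality (13) covers all integer vectors with $0<|\alpha|_1\le h$. If $|\alpha|_1>h$, then $\eta e^{|\alpha|_1/\kappa}\ge1$ and the required bound is trivial.

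In both cases we may take $|\mathbb F|=O(h^2d/\eta)=\kappa^{O(k)}\log(n+1)$, using Bertrand's postulate in the second. Finding the fields by exhaustive search, tabulating the $Q_a(y)$ and writing out the lists takes at most $\kappa^{O(k)}n\log^4(n+1)$ operations.

### B. Construction of a Process from a Circuit

Take a circuit of two-input NAND gates, of depth $D$. Use one node for each input and each gate, and let $\mathcal C=\{0,1\}^2$. The *value* of a node is the NAND of its two registers. Input nodes never move, and start independently and uniformly in $\{(0,0),(1,1)\}$. Gate nodes start in $(0,0)$, and each of their registers copies the value of the corresponding predecessor at rate $1/2$. This is a compartmental process with $\Lambda=1$.

A gate is permanently correct once each register has made a copy after its predecessor became permanently correct. The output is therefore correct after a time which is the maximum, over at most $2^D$ paths, of a sum of at most $D$ independent exponential variables of rate $1/2$. Each such variable $X$ has $\mathbb Ee^{X/4}=2$. The maximum thus exceeds $T=6D+10$ with probability at most $4^De^{-T/4}<1/10$. At time $T$, the probability that the output node lies outside compartment $(1,1)$ is within $1/10$ of the acceptance probability of the circuit.
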